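# Splitting Bounded Monotone Operators: An Exponential Separation Between the $\ell_1$ and $\ell_\infty$ Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees for splitting methods in non-Euclidean monotone operator theory require a number of iterations proportional to the condition number $\kappa$. We show that, for bounded operators, this cost is necessary in $\ell_\infty$ but not in $\ell_1$. Let $\mathsf F-c\,\mathsf{Id}$ and $\mathsf G$ be monotone and Lipschitz on $\mathbb R^n$, where $c>0$, and let their norms be bounded by $M$ in total. In $\ell_1$, we compute the zero of $\mathsf F+\mathsf G$ to accuracy $\varepsilon M/c$ in $O(\varepsilon^{-3}\log(2n)\log(2\kappa n/\varepsilon))$ iterations. The method replaces the usual resolvents by proximal steps in a weighted $\ell_1$ norm. In $\ell_\infty$, for $\varepsilon<1/4$ and in dimension $O(\kappa\log\kappa)$, every method based on evaluations, resolvents, or such proximal steps needs $\Omega(\kappa)$ of them. Without boundedness, a two-parameter Peaceman–Rachford method is exactly optimal among these methods, for both norms, in high dimension. Under entrywise bounds we also obtain dimension-free guarantees in $\ell_1$, including one for a single weakly monotone operator. We apply the results to flow networks and stable matchings.

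## I. Introduction

Operator splitting is valued because it copes with stiff problems. In a Hilbert space, the reflected resolvent of a monotone operator is nonexpansive for every step size, so Douglas–Rachford splitting needs no Lipschitz constant [3]. Many network models, however, are monotone with respect to an $\ell_1$ or $\ell_\infty$ norm. Davydov, Jafarpour, Proskurnikov, and Bullo [1], [2] extended the classical splitting methods to these norms. Their guarantees are identical for the two norms. They require step sizes below the reciprocal of a diagonal Lipschitz constant, and give iteration counts of order $\kappa\log(1/\varepsilon)$.

*Problem description and motivation:* Enlarging these step sizes and tightening the rates is left open in [1]. We study the underlying question: can any method that treats the operators separately avoid the linear dependence on $\kappa$, without paying a polynomial price in the dimension?

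Earlier work pays one of these two prices. Forward-backward splitting for accretive operators [4] assumes a smooth space and restricts the step size. The rates of Mann and Halpern iterations in general normed spaces [5] lead to bounds polynomial in the Lipschitz constant. Fixed points of $\ell_\infty$ and $\ell_p$ contractions can be found with a number of evaluations logarithmic in $\kappa$ [6], [7], and a recent preprint achieves polynomial time for $\ell_1$ [8]. These last bounds are polynomial in $n$.

*Contributions:* First, we introduce a forward method for $\ell_1$-monotone operators that satisfy a known entrywise bound. Its cost is dimension-free and polynomial in the accuracy. It is logarithmic in the Lipschitz constant under strong monotonicity, and polylogarithmic under weak monotonicity (Theorem 10).

Second, we give a splitting method for a finite sum of $\ell_1$-monotone operators, one of which is strongly monotone (Theorem 12). It uses proximal steps in weighted $\ell_1$ norms, which we call clipped resolvents. Its iteration count is logarithmic in $\kappa$ in two cases: when entrywise bounds on the operators at the solution are known, and when the operators are bounded in norm apart from the term $c\,\mathsf{Id}$.

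Third, for two Lipschitz operators in high dimension, we find the exact worst-case error of the best method that queries their graphs (Theorem 14). For equal diagonal Lipschitz constants, it is the Peaceman–Rachford rate of [1]. In $\ell_\infty$ the hard instances satisfy both boundedness assumptions, which yields the separation in Table I.

Fourth, we treat two applications in which every step is explicit.

Several ingredients have classical sources. The median iteration combines Horstein's probabilistic bisection [9] with the regret analysis of exponential weights [10]. Testing against all thresholds $\operatorname{sign}(x-\xi)$ recalls Kruzhkov's entropy inequalities [11]. The clipped resolvent is a set-valued relative of the warped resolvent [12], and the growth of its weights follows Clarkson's reweighting [13]. The lower bound uses an alternating chain, as in the Euclidean bounds of [14].

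| Assumption besides Lipschitz continuity | $\ell_1$ | $\ell_\infty$ |
|---|---|---|
| Two operators, $c>0$, no bound | Peaceman–Rachford is optimal | Peaceman–Rachford is optimal |
| Two operators, $c>0$, bounded in norm | $O(\log n\,\log\kappa n)$ | $\Omega(\kappa)$ |
| Two operators, $c>0$, entrywise bound at the zero | $O(\log K)$ | $\Omega(K)$ |
| One operator, $c=0$, entrywise bound everywhere | $O(\log^6K)$ | $\Omega(K)$ |

**Table I.** Queries needed for a fixed small accuracy relative to the assumed bound. The stiffness $K$ is the Lipschitz constant times the radius of the search box, divided by the norm of the entrywise bound. Lower bounds hold in sufficiently high dimension.

## II. Preliminaries

### A. Notations

Inequalities between vectors and the maps $|\cdot|$, $(\cdot)_+$, and $\operatorname{sign}$ act entrywise. We write $[w]$ for the diagonal matrix with diagonal $w$, and $\operatorname{Sign}$ for the subdifferential of $\|\cdot\|_1$. For $r\in\mathbb R^n_{>0}$, let $B_r=\{x:|x|\le r\}$. Its normal cone is $\mathcal N_{B_r}$, and $\operatorname{clip}_r$ is the entrywise projection onto it.

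We use unweighted norms. The diagonally weighted norms of [1] reduce to these by a diagonal change of coordinates.

### B. Non-Euclidean monotone operators

**Definition 1 (Monotone operator [1], [2]).** A Lipschitz map $\mathsf F:\mathbb R^n\to\mathbb R^n$ is *monotone with parameter $c\ge0$* if $-\mu(-D\mathsf F(x))\ge c$ almost everywhere, where $\mu$ is the logarithmic norm. We write $\operatorname{diagL}(\mathsf F)$ for the essential supremum of the diagonal entries of $D\mathsf F$.

Thus each diagonal entry of $D\mathsf F$ exceeds, by at least $c$, the sum of the moduli of the other entries in its column ($\ell_1$) or row ($\ell_\infty$). For $\ell_1$, this is equivalent [2, Lemma 14] to
$$
\operatorname{sign}(x-y)^\top(\mathsf F(x)-\mathsf F(y))\ge c\|x-y\|_1\quad\text{for all }x,y. \tag{1}
$$
We take (1) as the definition for maps that are merely continuous.

**Lemma 2 (Basic estimates [2, Corollary 18, Lemmas 22 and 19]).** Let $\mathsf F$ be continuous and monotone with parameter $c$ for $\ell_1$ or $\ell_\infty$.

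1. If $c>0$, then $\mathsf F$ has a unique zero $x^*$, and $\|x-x^*\|\le\|\mathsf F(x)\|/c$ for all $x$.
2. For $\alpha>0$, the resolvent $\mathsf J_{\alpha\mathsf F}=(\mathsf{Id}+\alpha\mathsf F)^{-1}$ is defined on $\mathbb R^n$, with Lipschitz constant at most $1/(1+\alpha c)$.
3. If $\mathsf F$ is Lipschitz, $\alpha>0$, and $\alpha\operatorname{diagL}(\mathsf F)\le1$, then $\operatorname{Lip}(\mathsf{Id}-\alpha\mathsf F)\le1-\alpha c$.

**Lemma 3 (Changing few coordinates).** Let $\mathsf F$ be continuous and $\ell_1$-monotone, with $|\mathsf F|\le w$. If $x$ and $y$ agree outside an index set $I$, then $\|\mathsf F(x)-\mathsf F(y)\|_1\le4\sum_{i\in I}w_i$.

*Proof.* Perturb $x$ outside $I$ and pass to the limit in (1). This shows that the signs outside $I$ may be chosen freely. Choosing them opposite to those of $\mathsf F(x)-\mathsf F(y)$ gives
$$
\sum_{i\notin I}|\mathsf F_i(x)-\mathsf F_i(y)|\le\sum_{i\in I}|\mathsf F_i(x)-\mathsf F_i(y)|\le2\sum_{i\in I}w_i.\qquad\square
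$$

## III. Clipped Resolvents and the Median Iteration

In Sections III–V, monotonicity and Lipschitz constants refer to the $\ell_1$ norm.

### A. The clipped resolvent

The usual resolvent penalizes the squared Euclidean distance to a point $z$. We penalize a weighted $\ell_1$ distance.

**Definition 4 (Clipped resolvent).** Let $r,w\in\mathbb R^n_{>0}$, and let $z$ be interior to $B_r$. A *clipped resolvent* of $\mathsf F$ at $z$ with weights $w$ is any $x\in B_r$ such that
$$
0\in\mathsf F(x)+[w]\operatorname{Sign}(x-z)+\mathcal N_{B_r}(x). \tag{2}
$$
Its *value* is $a=\operatorname{clip}_w(\mathsf F(x))$, and its *clipped set* is $C=\{i:x_i\ne z_i\}$.

**Lemma 5 (Properties of the clipped resolvent).** If $\mathsf F$ is continuous, a clipped resolvent exists, and $|a_i|=w_i$ for $i\in C$. If $\mathsf F$ is also monotone with parameter $c$, then for almost every $\xi\in B_r$,
$$
\operatorname{sign}(z-\xi)^\top(a-\mathsf F(\xi))\ \ge\ c\|x-\xi\|_1-2\sum_{i\in C}\big(|\mathsf F_i(\xi)|-w_i\big)_+ . \tag{3}
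$$

*Proof.* Let $\operatorname{prox}$ be the Euclidean proximal map of the function $\sum_iw_i|x_i-z_i|$ restricted to $B_r$. By Brouwer's theorem, $x\mapsto\operatorname{prox}(x-\mathsf F(x))$ has a fixed point in $B_r$, and this point solves (2).

Reading (2) entrywise gives $a-\mathsf F(x)\in\mathcal N_{B_r}(x)$, and $a_i=w_i\operatorname{sign}(z_i-x_i)$ for $i\in C$. Take $\xi\in B_r$ with $\xi_i\notin\{x_i,z_i\}$ for all $i$. Every element of $\mathcal N_{B_r}(x)$ has a nonnegative product with $\operatorname{sign}(x-\xi)$. Hence (1) gives
$$
\operatorname{sign}(x-\xi)^\top(a-\mathsf F(\xi))\ge c\|x-\xi\|_1 .
$$
Replacing $\operatorname{sign}(x_i-\xi_i)$ by $\operatorname{sign}(z_i-\xi_i)$ has an effect only when $\xi_i$ lies between $x_i$ and $z_i$. In that case $i\in C$, and the left side changes by
$$
2\operatorname{sign}(z_i-x_i)(a_i-\mathsf F_i(\xi))\ge2(w_i-|\mathsf F_i(\xi)|).\qquad\square
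$$

The signs in (3) are taken at $z$, so inequalities for different operators can be added. No Lipschitz constant appears.

If $|\mathsf F(z)|\le w$, we may take $x=z$, which is a forward evaluation. For $\mathsf F=\mathsf{Id}$, we have $x=\operatorname{clip}_w(z)$.

**Example 6 (Priority operator).** Fix $L>0$. For $x\in\mathbb R^{p+1}$, put
$$
f_0=1,\qquad f_l=\min\{f_{l-1},(Lx_l)_+\}\ \ (1\le l\le p),\qquad f_{p+1}=0,
$$
and $\mathsf P_l(x)=f_l-f_{l-1}$. Then $\|\mathsf P(x)\|_1=1$. Almost everywhere, column $l$ of $D\mathsf P$ is zero or equals $L(e_l-e_{l'})$ for some $l'>l$. Thus $\mathsf P$ is monotone and $\operatorname{Lip}(\mathsf P)\le2L$.

If $r\ge L^{-1}\mathbf 1$, one pass through $l=1,\dots,p$ computes a clipped resolvent. Take $x_l=z_l$ if $(Lz_l)_+\ge f_{l-1}-w_l$, and $x_l=(f_{l-1}-w_l)/L$ otherwise. Finally, take $x_{p+1}=z_{p+1}$ if $f_p\le w_{p+1}$, and $x_{p+1}=r_{p+1}$ otherwise.

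### B. The median iteration

**Algorithm 7 (Median iteration).** Fix $r\in\mathbb R^n_{>0}$ and a gain $\gamma>0$. Coordinate $i$ stores a function $S_{k,i}$ on $[-r_i,r_i]$, with $S_{0,i}=0$. At step $k$:

1. Given weights $w_k>0$, with $w_k\ge w_{k-1}$ if $k\ge1$, let $z_{k,i}$ be the median of the density proportional to $\exp(\gamma S_{k,i}(t)/w_{k,i})$.
2. Receive a vector $g_k$ with $|g_k|\le w_k$, and set
$$
S_{k+1,i}(t)=S_{k,i}(t)+g_{k,i}\operatorname{sign}(z_{k,i}-t).
$$

Each $S_{k,i}$ is piecewise constant with at most $k$ jumps. A median therefore costs $O(k+1)$ arithmetic operations and exponentials. Every $z_k$ is interior to $B_r$.

**Lemma 8 (Regret of the median iteration).** Let $x^*\in B_{r/2}$ and $\delta\in\,]0,1/2]$, and let $\xi$ be uniform on $x^*+B_{\delta r}$. Then
$$
\sum_{k=0}^{N-1}\mathbb E\,\operatorname{sign}(z_k-\xi)^\top g_k\ \le\ \frac{\log(1/\delta)}{\gamma}\|w_{N-1}\|_1+\frac\gamma2\sum_{k=0}^{N-1}\|g_k\|_1 .
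$$

*Proof.* Fix a coordinate and drop its index. Let $\lambda$ be the uniform probability on $[-r,r]$. Put $\beta_k=\gamma/w_k$ and
$$
\Psi(\beta,S)=\frac1\beta\log\int e^{\beta S}\,d\lambda .
$$
Since $z_k$ is the median,
$$
\Psi(\beta_k,S_{k+1})-\Psi(\beta_k,S_k)=\frac{\log\cosh(\beta_kg_k)}{\beta_k}\le\frac{\beta_kg_k^2}{2}\le\frac\gamma2|g_k| .
$$
The function $\Psi$ is nondecreasing in $\beta$, and $\beta_k$ is nonincreasing in $k$. Hence $\Psi(\beta_{N-1},S_N)\le\frac\gamma2\sum_k|g_k|$.

The interval $[x^*-\delta r,x^*+\delta r]$ has $\lambda$-measure $\delta$. Restricting the integral to it and using Jensen's inequality gives
$$
\Psi(\beta_{N-1},S_N)\ge\mathbb E\,S_N(\xi)-\log(1/\delta)/\beta_{N-1}.
$$
Combine the two bounds and sum over the coordinates. $\square$

The random vector $\xi$ occurs only in the analysis.

## IV. Finding Zeros of Bounded $\ell_1$-Monotone Operators

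**Algorithm 9 (Forward median method).** Given $w>0$ with $|\mathsf F|\le w$ on $B_r$, run Algorithm 7 with $w_k=w$ and $g_k=\mathsf F(z_k)$. Output $\bar z=\frac1N\sum_{k<N}z_k$.

**Theorem 10 (Convergence guarantees for the forward median method).** Let $\mathsf F$ be monotone with parameter $c\ge0$ and Lipschitz with constant $\ell$. Let $r,w>0$ and $\varepsilon\in\,]0,1]$, and put $W=\|w\|_1$ and $K=\ell\|r\|_1/W$.

(i) Suppose $c>0$, $|\mathsf F|\le w$ on $B_r$, and the zero $x^*$ lies in $B_{r/2}$. With $\gamma=\varepsilon/2$,
$$
\|\bar z-x^*\|_1\le\frac{\varepsilon W}{c}\qquad\text{for all }N\ge\frac4{\varepsilon^2}\log\frac{2+12K}{\varepsilon}.
$$

(ii) Suppose $|\mathsf F|\le w$ on $\mathbb R^n$ and $\mathsf F$ has a zero in $B_r$. Put $J=\lceil\log_2((2K+4)/\varepsilon)\rceil$. Then $J$ runs of Algorithm 9 on regularized operators find $x$ with $\|\mathsf F(x)\|_1\le\varepsilon W$, using $O(J^6/\varepsilon^4)$ evaluations of $\mathsf F$.

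*Proof.* We begin with an estimate for both parts. Suppose $|\mathsf F|\le w$ on $B_r$ and $x^*\in B_{r/2}$. Suppose also that (1) holds with right side $\sum_ic_i|x_i-y_i|$, where $c_i\ge0$. For $\xi$ as in Lemma 8,
$$
\operatorname{sign}(z_k-\xi)^\top\mathsf F(z_k)\ge\sum_ic_i|z_{k,i}-\xi_i|-\|\mathsf F(\xi)\|_1 .
$$
Average over $k$ and $\xi$. Since $\mathbb E\xi=x^*$, convexity and Lemma 8 give
$$
\sum_ic_i|\bar z_i-x_i^*|\le W\Big(\frac\gamma2+\frac{\log(1/\delta)}{\gamma N}\Big)+\max_{\xi\in x^*+B_{\delta r}}\|\mathsf F(\xi)\|_1 . \tag{4}
$$

For (i), take $\delta=\varepsilon/(2+12K)$. The three terms on the right of (4) are at most $\varepsilon W/4$, $\varepsilon W/2$, and $\delta KW\le\varepsilon W/12$.

For (ii), put $\theta=\varepsilon/(24J)$. We construct centers $p_0=0,p_1,\dots,p_J$ with the following property:
$$
\text{some }y_j\in p_j+B_{2^{-j}r}\text{ satisfies }\|\mathsf F(y_j)\|_1\le12j\theta W. \tag{5}
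$$
This holds for $j=0$. Given $p_j$, put $s=2^{-j}r$ and
$$
\mathsf H(t)=\mathsf F(p_j+[s]t)+\theta[w]t+[w]\big(t-\operatorname{clip}_{\mathbf 1}(t)\big).
$$
We have $\pm\mathsf H_i(t)>0$ when $t_i=\pm2$. By the Poincaré–Miranda theorem, $\mathsf H$ has a zero $t^*\in[-2,2]^n$.

The map $\mathsf H$ satisfies the weighted form of (1) with $c_i=\theta w_i$, and $|\mathsf H|\le5w$ on $[-4,4]^n$. Moreover, $\|\mathsf H(\xi)\|_1\le4\delta(K+2)W$ whenever $\|\xi-t^*\|_\infty\le4\delta$. Run Algorithm 9 on $\mathsf H$ in $[-4,4]^n$, and apply (4) with
$$
\gamma=\frac{\theta^2}{8},\qquad\delta=\frac{\theta^2}{12(K+2)},\qquad N=\lceil120\,\theta^{-4}\log(1/\delta)\rceil .
$$
Each term on the right of (4) is at most $\theta^2W/3$. The output $\bar t$ therefore satisfies
$$
\sum_iw_i|\bar t_i-t_i^*|\le\theta W. \tag{6}
$$
Set $p_{j+1}=p_j+[s]\bar t$.

To verify (5), let $y=p_j+[s]t^*$ and $q=[w](t^*-\operatorname{clip}_{\mathbf 1}(t^*))$, so that $\mathsf F(y)=-\theta[w]t^*-q$. If $q_i\ne0$, then $|t_i^*|>1$, so $q_i$ and $y_i-y_{j,i}$ have the same sign. By (1),
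$$
0\le\operatorname{sign}(y-y_j)^\top(\mathsf F(y)-\mathsf F(y_j))\le2\theta W-\|q\|_1+\|\mathsf F(y_j)\|_1 .
$$
Consequently $\|\mathsf F(y)\|_1\le\|\mathsf F(y_j)\|_1+4\theta W$.

Let $I=\{i:|\bar t_i-t_i^*|>1/2\}$. By (6), $\sum_{i\in I}w_i\le2\theta W$. Define $y_{j+1}$ to equal $p_{j+1}$ on $I$ and $y$ elsewhere. It lies in $p_{j+1}+B_{s/2}$, and Lemma 3 gives $\|\mathsf F(y_{j+1})-\mathsf F(y)\|_1\le8\theta W$. This proves (5) for $j+1$.

Finally, $\|\mathsf F(p_J)\|_1\le12J\theta W+2^{-J}KW\le\varepsilon W$. Since $\log(1/\delta)=O(J)$, the total cost is $JN=O(J^6/\varepsilon^4)$. $\square$

For comparison, the Halpern bound [5] for the residual in (ii) is $O(K/\varepsilon)$ evaluations.

## V. Finding Zeros of a Sum of $\ell_1$-Monotone Operators

Let $\mathsf F^1,\dots,\mathsf F^m$ be continuous and monotone, and let $\mathsf F^1$ have parameter $c>0$. Let $x^*$ be the unique zero of their sum. If the operators are Lipschitz, let $\ell\ge\sum_j\operatorname{Lip}(\mathsf F^j)$ and $\kappa=\ell/c$.

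**Algorithm 11 (Median splitting).** Choose $r$, $\gamma$, a growth rate $\nu\in[0,1]$, and weights $w_0^1,\dots,w_0^m>0$. At step $k$:

1. Obtain $z_k$ from Algorithm 7, with $w_k=\sum_jw_k^j$.
2. For each $j$, in parallel, compute a clipped resolvent $x_k^j$ of $\mathsf F^j$ at $z_k$ with weights $w_k^j$. Call its value $a_k^j$ and its clipped set $C_k^j$.
3. Return $g_k=\sum_ja_k^j$ to Algorithm 7.
4. Obtain $w_{k+1}^j$ by multiplying the entries of $w_k^j$ in $C_k^j$ by $1+\nu$.

Output $\bar x=\frac1N\sum_{k<N}x_k^1$.

**Theorem 12 (Convergence guarantees for median splitting).** Let $\varepsilon\in\,]0,1]$ and $W=\sum_j\|w_0^j\|_1$.

(i) *Entrywise bounds at the zero.* Suppose the operators are Lipschitz, $x^*\in B_{r/2}$, and $|\mathsf F^j(x^*)|\le w_0^j$ for all $j$. Take $\nu=0$ and $\gamma=\varepsilon/2$, and put $K=\ell\|r\|_1/W$. Then
$$
\|\bar x-x^*\|_1\le\frac{\varepsilon W}c\qquad\text{for all }N\ge\frac4{\varepsilon^2}\log\frac{2+12K}\varepsilon .
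$$

(ii) *Bounds in norm.* Suppose the operators are Lipschitz and, for some $M>0$,
$$
\sup_x\|\mathsf F^1(x)-cx\|_1+\sum_{j\ge2}\sup_x\|\mathsf F^j(x)\|_1\le M .
$$
Put $\Lambda=\log(48\kappa n/\varepsilon)$, and take
$$
r=\frac{2M}c\mathbf 1,\qquad w_0^j=\frac{2M}{mn}\mathbf 1,\qquad\gamma=\frac\varepsilon{16},\qquad\nu=\frac{\gamma^2}{2\Lambda}.
$$
Then
$$
\|\bar x-x^*\|_1\le\frac{\varepsilon M}c\qquad\text{for all }N\ge2^{13}\,\varepsilon^{-3}\Lambda\log(2mn).
$$

(iii) *Continuity alone.* The outputs of the $N$-step runs with $r=N\mathbf 1$, $w_0^j=N^{1/4}\mathbf 1$, $\gamma=N^{-1/2}$, and $\nu=0$ converge to $x^*$ as $N\to\infty$.

*Proof.* Assume $x^*\in B_{r/2}$, and take $\delta$ and $\xi$ as in Lemma 8. Put $u^j=\mathsf F^j(x^*)$ and
$$
\omega=\max_{y\in x^*+B_{\delta r}}\sum_j\|\mathsf F^j(y)-u^j\|_1,\qquad T_k=\sum_j\sum_{i\in C_k^j}\big(|u_i^j|-w_{k,i}^j\big)_+ .
$$
Add the inequalities (3) for the $m$ operators. Since $\sum_ju^j=0$, we have $\|\sum_j\mathsf F^j(\xi)\|_1\le\omega$. Replacing $\mathsf F^j(\xi)$ by $u^j$ in the last terms costs at most $2\omega$. Thus, almost surely,
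$$
\operatorname{sign}(z_k-\xi)^\top g_k\ge c\|x_k^1-\xi\|_1-3\omega-2T_k .
$$
Define
$$
D=c\sum_{k<N}\|x_k^1-x^*\|_1,\qquad A=\sum_{k<N}\sum_j\|a_k^j\|_1 .
$$
By convexity, $cN\|\bar x-x^*\|_1\le D$. A weight $w^j_{k,i}$ grows only when it equals $|a^j_{k,i}|$, so $\|w_{N-1}\|_1\le W+\nu A$. Lemma 8 and Jensen's inequality now give
$$
D\le\frac{\log(1/\delta)}\gamma(W+\nu A)+\frac\gamma2A+3N\omega+2\sum_{k<N}T_k . \tag{7}
$$

In (i), we have $\nu=0$, $T_k=0$, and $A\le NW$. Hence
$$
c\|\bar x-x^*\|_1\le W\Big(\frac\gamma2+\frac{\log(1/\delta)}{\gamma N}\Big)+3\omega . \tag{8}
$$
Take $\delta=\varepsilon/(2+12K)$, so that $3\omega\le3\delta KW\le\varepsilon W/4$. This proves (i).

In (iii), for large $N$ we have $x^*\in B_{r/2}$ and $|u^j|\le w_0^j$. Thus (8) holds with $W=mnN^{1/4}$ and $\delta=N^{-2}$. Its first term tends to zero. So does $\omega$, by continuity, because $\delta r=N^{-1}\mathbf 1$.

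In (ii), the equation for $x^*$ gives $c\|x^*\|_1\le M$. Therefore $x^*\in B_{r/2}$ and $\sum_j\|u^j\|_1\le2M$. Also,
$$
\sum_j\|a_k^j\|_1\le M+c\|x_k^1\|_1\le2M+c\|x_k^1-x^*\|_1,
$$
so $A\le2MN+D$.

A pair $(j,i)$ contributes to $T_k$ only if $i\in C_k^j$ and $w_{k,i}^j<2M$. Each such step multiplies that weight by $1+\nu$, and its initial value is $2M/(mn)$. The number of such steps is therefore at most
$$
1+\frac{\log(mn)}{\log(1+\nu)}\le\frac{2\log(2mn)}\nu .
$$
Each contribution is at most $|u_i^j|$, so $\sum_kT_k\le4M\log(2mn)/\nu$.

Take $\delta=e^{-\Lambda}$. Then $3\omega\le6\delta\kappa nM=\varepsilon M/8$. We have $W=2M$, and the total coefficient of $A$ in (7) is $\gamma$. Thus
$$
(1-\gamma)D\le\frac{2M\Lambda}\gamma+2\gamma MN+\frac{\varepsilon MN}8+\frac{16M\Lambda\log(2mn)}{\gamma^2}.
$$
For the stated $N$, each of the first three terms is at most $\varepsilon MN/8$, and the last is at most $\varepsilon MN/2$. Since $1-\gamma\ge7/8$, we conclude that $D\le\varepsilon MN$. $\square$

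## VI. Lower Bounds and Optimality of Peaceman–Rachford Splitting

Fix the $\ell_1$ or $\ell_\infty$ norm, and numbers $d_F>c>0$, $d_G>0$, and $R>0$. An *instance* is a pair of Lipschitz monotone operators $\mathsf F,\mathsf G$ such that $\mathsf F$ has parameter $c$ and
$$
\operatorname{diagL}(\mathsf F)\le d_F,\qquad\operatorname{diagL}(\mathsf G)\le d_G,\qquad\|x^*\|\le R,
$$
where $x^*$ is the zero of $\mathsf F+\mathsf G$.

**Definition 13 (Graph query).** A *query* names one of the two operators and a set $\Gamma\subseteq\mathbb R^n\times\mathbb R^n$. The set must meet the graph of every Lipschitz operator satisfying the corresponding monotonicity and diagonal bounds. The answer is an arbitrary point of $\Gamma$ on the graph of the named operator. A *method* chooses its queries adaptively, possibly at random, and then outputs a point.

Queries include forward evaluations, resolvents with any positive scalar or diagonal step size, and clipped resolvents. No linear span assumption is made.

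**Theorem 14 (Exact complexity of splitting).** Let $N=2k+1$ and
$$
\rho=\frac{1-c/d_F}{1+c/d_G}.
$$

(i) Starting from $x_0=0$, the iteration
$$
x_{l+1/2}=\mathsf J_{\mathsf G/d_F}\big(x_l-\mathsf F(x_l)/d_F\big),\qquad x_{l+1}=\mathsf J_{\mathsf F/d_G}\big(x_{l+1/2}-\mathsf G(x_{l+1/2})/d_G\big)
$$
achieves $\|x_k-x^*\|\le\rho^kR$ with $N$ queries.

(ii) Let $n=N\lceil\log_2(6N^2)\rceil$ for $\ell_\infty$, and $n=6N^3$ for $\ell_1$. For every method making at most $N$ queries, there are an instance and valid answers for which the error is at least $\rho^kR$ with probability at least $1/3$.

(iii) For $\ell_\infty$, this instance can be chosen so that $\|\mathsf F(x)-cx\|_\infty\le cR$ and $\|\mathsf G(x)\|_\infty\le cR$ for all $x$.

The iteration in (i) is the classical two-parameter Peaceman–Rachford method [15]. For $d_F=d_G=1/\alpha$, its rate is the rate $(1-\alpha c)/(1+\alpha c)$ of [1].

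*Proof.* Both half-steps fix $x^*$, so the estimate in (i) follows from Lemma 2. The only forward query is $\mathsf F(0)$, since each resolvent query also returns the value of the operator.

We now prove (ii) and (iii).

*The operators.* Split $x$ into $N$ blocks $x^{(1)},\dots,x^{(N)}$ of equal size. Within a block, let $\mathcal V$ be the set of sign vectors for $\ell_\infty$, or the standard basis for $\ell_1$. It contains at least $6N^2$ unit vectors at mutual distance $2$. Draw $v_1,\dots,v_N$ independently and uniformly from $\mathcal V$.

We define links $0,\dots,N-1$. One operator receives the first query with probability at least $1/2$. Assign the odd links to it and the even links to the other. Then $\mathsf F$ is $c\,\mathsf{Id}$ plus its links, and $\mathsf G$ is the sum of its links.

For $j\ge1$, put $\beta_j=d_F-c$ if link $j$ belongs to $\mathsf F$, and $\beta_j=d_G$ otherwise. Define
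$$
\Pi_1=R,\qquad\Pi_{j+1}=\frac{\beta_j}{c+\beta_j}\Pi_j,\qquad\text{so that }\Pi_N=\rho^kR .
$$
For $\ell_\infty$, let $\varrho_j=\Pi_j$. For $\ell_1$, let $\varrho_j=\Pi_j-\Pi_{j+1}$ for $j<N$, and $\varrho_N=\Pi_N$. The functions
$$
\psi_j(x)=\big(\varrho_j-\|x^{(j)}-\varrho_jv_j\|\big)_+
$$
are $1$-Lipschitz. Link $0$ is the constant $-cRv_1$ in block $1$. For $j\ge1$, link $j$ has the following nonzero blocks:

- for $\ell_\infty$, the vector $\operatorname{clip}_{cR\mathbf 1}\big(\beta_j(x^{(j+1)}-\psi_j(x)v_{j+1})\big)$ in block $j+1$;
- for $\ell_1$, the vector $\beta_jx^{(j)}$ in block $j$, and $-\beta_j\psi_j(x)v_{j+1}$ in block $j+1$.

The Jacobian of each link is diagonally dominant, by rows in the first case and by columns in the second. Each diagonal entry receives a contribution from at most one link. Hence the monotonicity and diagonal bounds hold. For $\ell_\infty$, different links occupy different blocks, which gives (iii).

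The zero is $x^{*(j)}=\varrho_jv_j$. For $\ell_\infty$, this follows from $\beta_j(\varrho_{j+1}-\varrho_j)=-c\varrho_{j+1}$, a value within the clipping range. For $\ell_1$, it follows from $(c+\beta_j)\varrho_j=c\Pi_j$ and $\beta_j\varrho_j=c\Pi_{j+1}$ for $j<N$. In both cases $\|x^*\|=R$.

*A simulated run.* To *mute* link $j\ge1$ means to replace $\psi_j$ by zero, and to mute link $0$ means to delete it. Muting preserves the monotonicity and diagonal bounds. A muted link involves none of the random vectors, and an unmuted link $j$ involves none beyond $v_{j+1}$.

Fix the random choices of the method, and extend it arbitrarily to inconsistent sequences of answers. Answer query $t$ with all links $j\ge t-1$ muted, using a fixed rule to select a point of the graph in $\Gamma$. By induction, query $t$ depends only on $v_1,\dots,v_{t-2}$, and its answer only on $v_1,\dots,v_{t-1}$. Let $y_t$ be the first component of that answer.

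Suppose query $t$ is addressed to the owner of a muted link $j\ge1$. The unmuted links of that operator have indices at most $j-2$, and $t-2\le j-1$. Thus both this event and $y_t$ are determined by $v_1,\dots,v_{j-1}$.

The open balls of radius $\varrho_j$ around the points of $\varrho_j\mathcal V$ are disjoint. So the probability that this event occurs with $\psi_j(y_t)\ne0$ is at most $1/|\mathcal V|$.

Likewise, the simulated output is independent of $v_N$. Its distance from $x^*$ is therefore less than $\varrho_N=\rho^kR$ with probability at most $1/|\mathcal V|$. There are at most $N(N-1)+1\le N^2$ bad events in all, with total probability at most $1/6$.

With probability at least $1/2-1/6$, no bad event occurs and the first query avoids the owner of link $0$. Every simulated answer is then valid for the true instance, and the error is at least $\rho^kR$. Let the oracle give the simulated answers as long as they are valid. Averaging over the finitely many choices of $v_1,\dots,v_N$ yields the required instance. $\square$

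**Corollary 15 (Separation of the two norms).** Let $\kappa>4$. In $\ell_\infty$, in dimension $O(\kappa\log\kappa)$, consider pairs satisfying the hypotheses of Theorem 12(ii) in that norm. Every method making at most $\kappa/8-1$ queries has error at least $M/(4c)$ on some such pair, with probability at least $1/3$. The $\ell_\infty$ analogues of Theorems 12(i) and 10(ii) require $\Omega(K)$ queries and evaluations, respectively, for every $\varepsilon<1/2$.

*Proof.* Take $d_F=d_G=\kappa c/4$, $R=M/(2c)$, and $k=\lfloor\kappa/16\rfloor$. Diagonal dominance gives $\operatorname{Lip}(\mathsf F)+\operatorname{Lip}(\mathsf G)\le\kappa c$. Since $\rho\ge1-8/\kappa$, we have $\rho^k\ge1/2$. This proves the first claim.

The same instances satisfy the hypotheses of Theorem 12(i) with $w_0^j=cR\mathbf 1$ and $r=2R\mathbf 1$, so that $K=\kappa$.

Finally, $\mathsf H=\operatorname{clip}_{cR\mathbf 1}\circ(\mathsf F+\mathsf G)$ is $\ell_\infty$-monotone, bounded by $cR\mathbf 1$, and vanishes at $x^*$. Evaluating it takes two queries. By Lemma 2, $\|\mathsf H(x)\|_\infty<cR/2$ implies $\|x-x^*\|_\infty<R/2$. $\square$

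Next, we show that forward evaluations cannot replace the clipped resolvents in Theorem 12(ii), and that the logarithm in Theorem 10(i) is needed.

**Proposition 16 (Limits of forward evaluations in $\ell_1$).** Consider a deterministic method making $N\ge1$ evaluations of one operator with parameter $c=1$.

(i) Its error is at least $1/e$ on some $\mathsf F$ with $\sup_x\|\mathsf F(x)-x\|_1\le1$, $\operatorname{Lip}(\mathsf F)\le2N+1$, and $n=N+1$.

(ii) Its error is at least $1$ on some $\mathsf F:\mathbb R^2\to\mathbb R^2$ with $|\mathsf F|\le6\cdot\mathbf 1$ on $[-4,4]^2$, $x^*\in[-2,2]^2$, and $\operatorname{Lip}(\mathsf F)\le2^{N+4}$.

*Proof.* For (i), take Example 6 with $p=L=N$, and set $\mathsf F(x)=x+[s]\mathsf P([s]x)$ for a sign vector $s$. At the $k$th query $x$, choose $s_k$ so that $s_kx_k\le0$. Then $f_l=0$ for $l\ge k$, so the answer depends only on $s_1,\dots,s_k$. The sign $s_{N+1}$ remains free. At the zero, $f_l=(1+1/N)^{-l}$ for $l\le N$, and so $x^*_{N+1}=s_{N+1}(1+1/N)^{-N}$.

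For (ii), divide $[0,1]$ into $Q=2^{N+1}-1$ equal cells. For a cell $[t,t+1/Q]$ and a sign $s$, put $\vartheta=\min\{4,\,4Q(x_1-t)_+\}$ and
$$
\mathsf F(x)=\big(x_1+\vartheta-2,\ \ x_2-s\min\{\vartheta,4-\vartheta\}\big).
$$
Column dominance and the stated bounds are immediate. The zero has $x_1^*$ in the cell and $sx_2^*\in[1,2]$.

An evaluation with $x_1$ outside the open cell reveals only on which side the cell lies. If $Q'$ cells are possible before an evaluation, an adversary can keep at least $(Q'-1)/2$ of them. After $N$ evaluations, one cell and both signs remain possible. $\square$

## VII. Application to Flow Networks and Stable Matchings

### A. Stiff flow networks

Consider the dynamical flow network (see, e.g., [16])
$$
\dot x=b-cx-\sum_{(i,j)\in E}f_{ij}(x_i,x_j)(e_i-e_j),\qquad c>0.
$$
Each $f_{ij}$ is Lipschitz, nondecreasing in its first argument, and nonincreasing in its second. The negative of the vector field is then $\ell_1$-monotone with parameter $c$. Suppose each node meets at most $\Delta$ arcs, and the equilibrium satisfies known bounds $|x_i^*|\le X$ and $|f_{ij}(x_i^*,x_j^*)|\le\bar f$.

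Saturate each flow at $\pm\bar f$. This preserves the monotonicity and the equilibrium. On $[-2X,2X]^n$, the entries of the resulting operator are bounded by $3cX+2\Delta\bar f$. If $\ell$ is its Lipschitz constant, Theorem 10(i) gives
$$
\frac1n\|\bar z-x^*\|_1\le\varepsilon\Big(3X+\frac{2\Delta\bar f}{c}\Big)\qquad\text{for }N\ge\frac4{\varepsilon^2}\log\frac{2+12\ell/c}{\varepsilon}.
$$
Each iteration needs one exchange between neighbors and no implicit step.

### B. Stable matchings

Stable matchings can be described as fixed points of nonexpansive networks [17]. Consider a bipartite graph $(V,E)$ in which each agent strictly ranks its edges and prefers any of them to being unmatched. A matching is stable if no edge is preferred by both endpoints to their assignments.

**Corollary 17 (Identifying the matched agents).** Let $\varepsilon\in\,]0,1]$. In exact arithmetic, $O(\varepsilon^{-3}\log^2(2|V|/\varepsilon))$ iterations of Algorithm 11 classify the agents as matched or unmatched, with at most $4\varepsilon|V|$ errors relative to any stable matching. In each iteration, every agent computes its clipped resolvent in one pass through its list and exchanges $O(1)$ numbers with each neighbor.

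*Proof.* Assume $E\ne\emptyset$. Use one coordinate per edge and one per agent, and let $L=|E|/\varepsilon$ and $\mathsf F^1=\mathsf{Id}$. Give each left agent the operator $\mathsf P$ of Example 6, acting on its edges in order of preference, followed by its own coordinate. Give each right agent $x\mapsto-\mathsf P(-x)$ in the same way. Theorem 12(ii) applies with $c=1$, $M=|V|$, and $\kappa=1+2L|V|$.

Given a stable matching, define a point $\hat x$. On an edge, it equals $1/L$ if the left endpoint prefers that edge to its assignment, $-1/L$ if the right endpoint does, and $0$ otherwise. Stability makes this unambiguous. On agents, it equals $1$ for unmatched left agents, $-1$ for unmatched right agents, and $0$ otherwise.

At $\hat x$, each agent's operator is $-1$ (left) or $+1$ (right) on its matched edge, or on its own coordinate if it is unmatched. It vanishes elsewhere. The sum of all the operators at $\hat x$ therefore has norm at most $|E|/L=\varepsilon$. Lemma 2 and Theorem 12 give $\|\bar x-\hat x\|_1\le2\varepsilon|V|$. Declaring $v$ unmatched when $|\bar x_v|>1/2$ makes at most $4\varepsilon|V|$ errors. $\square$

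No degree bound is needed. In comparison, the estimates of stable matching size in [18] concern bounded degrees, and the polylogarithmic algorithm of [19] controls the fraction of blocking pairs. Corollary 17 does not produce the matching itself.

## VIII. Conclusion

For two general Lipschitz operators in high dimension, two-parameter Peaceman–Rachford splitting has the optimal worst-case rate in both $\ell_1$ and $\ell_\infty$. For bounded operators the two norms behave differently. At fixed relative accuracy, the cost remains linear in the condition number in $\ell_\infty$, whereas median splitting with clipped resolvents makes it logarithmic in $\ell_1$.

Questions left open include (i) whether classical resolvents can replace clipped resolvents in Theorem 12, (ii) whether a bound on $\sum_j\|\mathsf F^j(x^*)\|_1$ can replace the bounds assumed there, and (iii) the optimal powers of $1/\varepsilon$.
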